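# Few-Shot Personalization in Federated Reinforcement Learning: The Price of an Unknown Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2022) proposed to personalize federated reinforcement learning by sharing one network and fitting a short private embedding for each environment. We determine what such embeddings can achieve when every agent is short of data. Let an unknown, arbitrarily nonlinear decoder generate the environments from embeddings of $b$ nats, and suppose that an agent who knew the decoder could personalize with $m$ samples. At fixed horizon and accuracy, we show that a federation matches this agent with $O(mb)$ simulator queries per member, or with $O(Cm^2b)$ episodes per member, where $C$ measures environment heterogeneity. Neither bound depends on the numbers of states and actions, and polynomially many agents suffice. We assume no separation, coverage or task diversity. We also prove that $mb$ is optimal up to logarithmic factors, and that the exponents in $Cm^2$ are optimal when only episodes are available.

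## 1 Introduction

In federated reinforcement learning (FedRL), $n$ agents act in $n$ environments that differ in their state transitions. The agents collaborate because none has enough experience to learn alone. Jin et al. (2022) posed two problems in this setting: learning a common policy, and learning a personalized policy for each agent. They gave guarantees for the first. For the second they gave a heuristic, in which each environment receives a private low-dimensional embedding and everything else is shared. A new agent then needs only a few samples to fit its embedding.

Once the shared part is known, adaptation is a single-agent problem. The difficulty is that the shared part must be learned from the same data-poor agents. An agent may need its embedding in order to reach the informative states, and it needs the shared part to know which states those are. Trying all adaptation strategies takes exponentially many agents. So, in general, does collecting examples of every embedding.

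This leads to the question of this paper. *If $m$ samples suffice for personalization when the shared part is known, how many samples per agent suffice when it is not?*

We answer it for arbitrary nonlinear embeddings. Our algorithms, `SimAvg` and `TrajAvg`, give each agent its own averaged environment, and the agent outputs an optimal policy for it. Meanwhile the federation learns where these averaged environments tend to be wrong, and it directs later agents to sample there.

Our contributions are as follows, stated at fixed horizon and accuracy.

- With a simulator, $O(mb)$ queries per agent match the best $m$-sample adaptation procedure in any given class. This holds at every level of heterogeneity (Theorem 1).
- With episodes only, $O(Cm^2b)$ episodes per agent do the same (Theorem 2). Both results hold for arbitrary embeddings and extend to new environments (Corollary 1).
- No polynomial number of agents allows $(Cm^2)^{1-\delta}$ episodes each, for any fixed $\delta>0$ (Theorem 3). The product $mb$ is necessary in both models, up to logarithmic factors (Theorem 4).

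Heterogeneity is therefore free with a simulator and has a linear price without one. All results concern sample complexity. The algorithms keep weights over the decoder class, and we do not claim that they are efficient in computation or message size.

## 2 Related Work

**Personalized FedRL.** Guarantees for a common policy typically carry a heterogeneity floor (Jin et al., 2022; Labbi et al., 2026). Xiong et al. (2024) and Wang et al. (2026) analyze temporal-difference learning with a shared representation and linear private heads. Beikmohammadi et al. (2026) prove convergence of federated meta-policy gradients. To our knowledge, no earlier result bounds the cost per agent for general embeddings in terms of the cost with a known decoder.

**Multi-task and meta RL.** Brunskill and Li (2013) and Agarwal et al. (2023) transfer from tasks that are explored at length. Hu et al. (2021) learn a shared linear representation, with a regret per task that retains the ambient dimension. Mutti and Tamar (2024) study adaptation when the task family is known, which is our benchmark. Agarwal et al. (2023) also separate simulator access from online access, for transfer from source tasks to a different target. Our separation holds within one population.

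**Latent MDPs.** With one episode per environment, learning a mixture of MDPs can take exponentially many samples (Kwon et al., 2021). Polynomial bounds are known for a constant number of components (Kwon et al., 2024) and under separation (Kausik et al., 2023; Chen et al., 2024). We allow $e^b$ unseparated components, and the number of agents depends on them only through the description length of the decoder and benchmark classes.

**Techniques.** Testing an aggregated hypothesis with the queries of an optimal learner goes back to exact learning (Hegedüs, 1995). Ross and Bagnell (2012) fit a model along both a comparator's distribution and the model's own optimal policy. Streeter and Golovin (2008) run one expert algorithm per position of a sequence. We also use importance-weighted exponential weights (Auer et al., 2002) and collision statistics (Chan et al., 2014). Theorem 3 builds on the paintbox of Kingman (1978) and on moment matching (Raskhodnikova et al., 2009).

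## 3 Federated Reinforcement Learning with Embeddings

**Environments.** The finite state space is layered, $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_{H+1}$, with $\mathcal S_1=\{s_1\}$. The action set $\mathcal A$ is finite. Let $\mathcal X$ be the set of pairs $x=(s,a)$ with $s\notin\mathcal S_{H+1}$. An *edge* $e=(x,s')$ joins a pair to a state in the next layer, and $N\le|\mathcal S|^2|\mathcal A|$ is the number of edges.

The reward is common and known, and the return of an episode lies in $[0,1]$. Discounted problems fit this form after truncation and rescaling. For a transition kernel $P$, we write $V_P(\pi)$ for the expected return and $\pi_P$ for an optimal deterministic Markov policy. The probabilities of visiting $x$ and $e$ are $d_P^\pi(x)$ and $d_P^\pi(e)$.

**Embeddings.** A *decoder* maps a finite set $Z$ of embeddings to kernels. The agents know a finite class $\mathcal F$ of decoders. Agent $i$ has the kernel
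$$P_i=f^\star(z_i),$$
where $f^\star\in\mathcal F$ and $z_1,\dots,z_n\in Z$ are fixed, arbitrary and unknown.

**Access.** Under *simulator access*, a sample is one draw from $P_i(\cdot|x)$ at a chosen pair $x$. Under *trajectory access*, a sample is one episode from $s_1$.

**Objective.** An *$m$-shot learner* $\mathsf L$, with $m\ge1$, is any randomized procedure that adaptively takes $m$ samples from one environment and outputs a possibly history-dependent policy. Let $U(\mathsf L,P)$ be the expected value of its output when the environment is $P$. Fix a finite class $\mathcal L$ of such learners. If agent $i$ outputs $\hat\pi_i$, define
$$\mathrm{Gap}=\max_{\mathsf L\in\mathcal L}\ \frac1n\sum_{i=1}^n\Big(U(\mathsf L,P_i)-\mathbb E\,V_{P_i}(\hat\pi_i)\Big).$$
The main example is a class that contains, for each $f\in\mathcal F$, a best learner designed for the family $f(Z)$. A small gap then means that the federation does as well as agents who were told $f^\star$. We put
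$$b=\max\{1,\log|Z|\},\qquad \ell=\max\{1,\log(|\mathcal F||\mathcal L|)\}.$$

## 4 Algorithms: `SimAvg` and `TrajAvg`

Each agent runs $M$ stages. For every stage $j$, the server keeps a few probability vectors, initially uniform. The agents take turns: each downloads the vectors, updates them locally and uploads them. No trajectory is sent. An *exponential update* with step $\eta$ multiplies each weight by $e^{\eta\cdot\text{payoff}}$ and normalizes.

**Common part.** In stage $j$ the agent records one transition $(x_j,y_j)$. Before doing so, it uses the server's vector $u_j$ on $\mathcal F$ to form
$$Q_j^f=\frac{\sum_z\big[\prod_{l<j}f(z)(y_l|x_l)\big]f(z)}{\sum_z\prod_{l<j}f(z)(y_l|x_l)},\qquad Q_j=\sum_f u_j(f)\,Q_j^f .$$
If the denominator is zero, $Q_j^f$ is an arbitrary kernel. The kernel $Q_j$ is a personal version of the imaginary environment of Jin et al. (2022). After recording, the agent multiplies $u_j(f)$ by $Q_j^f(y_j|x_j)$ and normalizes. Its final output is $\pi_{Q_j}$ for a uniformly random stage $j$.

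A *test run* of $\mathsf L$ consists of its $m$ samples followed by one episode of its output policy. Let $w_j^{\mathsf L}(x)$ be the expected fraction of transitions drawn at $x$ during a test run *in $Q_j$*. Let $w_j^\circ=d_{Q_j}^{\pi_{Q_j}}/H$. These are probability vectors on $\mathcal X$, and computing them needs no real samples.

**`SimAvg`.** The server also keeps vectors $v_j$ on $\mathcal L\times\mathcal F$. In stage $j$ the agent draws
$$x_j\sim\tfrac12w_j^\circ+\tfrac12\sum_{\mathsf L,f}v_j(\mathsf L,f)\,w_j^{\mathsf L}$$
and queries the simulator for $y_j$. After the last stage it picks one uniform pair $x'$ and queries it $M$ times, obtaining $y'_1,\dots,y'_M$. For all $j$ and $f$ it computes
$$\Lambda_{j,f}=\frac{|Z|^{-1}\sum_z\prod_l f(z)(y'_l|x')}{\prod_l Q_j(y'_l|x')},\qquad W_{j,f}=\operatorname{clip}_{[0,1]}\Big(\frac{\log\Lambda_{j,f}}{M}\Big).$$
Each $v_j$ receives an exponential update with step $1$ and payoff $w_j^{\mathsf L}(x')W_{j,f}$. The agent makes $2M$ queries in total.

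**`TrajAvg`.** The server also keeps vectors $v_j$ on $\mathcal L$ and $\lambda_j$ on $\mathcal F$. There is a parameter $\alpha\in(0,1]$. In stage $j$, write $Q=Q_j$, let $\pi_x$ maximize $d_Q^\pi(x)$, and set
$$q=\frac13\Big(Hw_j^\circ+H\sum_{\mathsf L}v_j(\mathsf L)\,w_j^{\mathsf L}+\frac1{|\mathcal X|}\sum_x d_Q^{\pi_x}\Big).$$
This is an average of occupancy measures of $Q$. It is therefore the occupancy in $Q$ of the Markov policy $\rho(a|s)\propto q(s,a)$. Put $q(e)=d_Q^\rho(e)$ and $\beta^{\mathsf L}(x)=Hw_j^{\mathsf L}(x)/q(x)$, with $0/0=0$.

The agent runs $\rho$ for two real episodes $\omega,\omega'$. It records the transition of $\omega$ at a uniformly random layer. For each edge and decoder it computes
$$\nu_f(e)=\max_z d_{f(z)}^\rho(e)+q(e)+\frac1N,$$
$$\hat\phi_f(e)=\frac{(\mathbf 1_{e\in\omega}-q(e))(\mathbf 1_{e\in\omega'}-q(e))}{\alpha\,\nu_f(e)}+\alpha\,\nu_f(e).$$
The vectors $\lambda_j$ and $v_j$ then receive simultaneous exponential updates, with respective payoffs
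$$-\sum_e\hat\phi_f(e)\qquad\text{and}\qquad\sum_{e=(x,s')}\beta^{\mathsf L}(x)\sum_f\lambda_j(f)\,\hat\phi_f(e).$$
The step is $\sqrt{2\ell/n}/B$, where $B=15HN^2/\alpha$. The agent plays $2M$ episodes in total.

## 5 Theoretical Analyses

This section states the guarantees. The lemmas and theorems are proved in the supplementary materials.

### 5.1 Notation

**Local errors.** For kernels $P$ and $Q$, let $\mathrm{KL}(x)=\mathrm{KL}(P(\cdot|x)\,\|\,Q(\cdot|x))$, and let $\mathrm{TV}(x)$ be the total variation distance between the same two distributions. Let
$$\mathrm{Hel}(x)=1-\sum_y\sqrt{P(y|x)Q(y|x)},$$
so that $2\,\mathrm{Hel}\le\mathrm{KL}$. When analyzing the algorithms, $P$ is $P_i$ and $Q$ is agent $i$'s kernel $Q_j$. The symbol $\overline{\mathbb E}$ denotes expectation over the run, a uniform agent $i$ and a uniform stage $j$.

**Environment heterogeneity.** Let $C$ be a known upper bound on
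$$\max_\pi\ \max_{h\le H}\ \sum_{e\text{ leaving layer }h}\ \max_{z\in Z}\ d_{f^\star(z)}^\pi(e),$$
where $\pi$ ranges over deterministic Markov policies. This quantity equals $1$ for identical environments. It is at most $\min\{|Z|,(1+\kappa)^H\}$, where
$$1+\kappa=\max_x\sum_y\max_z f^\star(z)(y|x).$$
When $f^\star(Z)=\{P_1,\dots,P_n\}$, the number $\kappa$ is at most the heterogeneity $\kappa_1$ of Jin et al. (2022).

### 5.2 Theoretical Analysis of SimAvg

Both analyses rest on two lemmas. The first says that the imaginary environments are accurate wherever the agents sample.

**Lemma 1.** *In both algorithms, $\overline{\mathbb E}\,\mathrm{KL}(x_j)\le\xi$, where $\xi=b/M+\ell/n$.*

The second transfers a procedure from one kernel to another. Its Hellinger part is a form of a known subadditivity property (cf. Jayram, 2009).

**Lemma 2.** *A procedure adaptively draws $T$ transitions and returns a number in $[0,1]$. Let $w(x)$ be the expected fraction of its draws at $x$ under $Q$. Then its expected outputs under $P$ and $Q$ differ by at most*
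$$\min\Big\{T\langle w,\mathrm{TV}\rangle,\ 6\sqrt{T\langle w,\mathrm{Hel}\rangle}\Big\}.$$

Since $U(\mathsf L,Q)\le V_Q(\pi_Q)$, we have
$$U(\mathsf L,P)-V_P(\pi_Q)\le|U(\mathsf L,P)-U(\mathsf L,Q)|+|V_Q(\pi_Q)-V_P(\pi_Q)|.\tag{1}$$
It therefore suffices that $Q$ be accurate along its own optimal policy and along the test run of the best learner. That learner is unknown. The vectors $v_j$ ensure that if its test run would expose errors, then the agents' own samples expose errors too, and Lemma 1 limits those.

**Theorem 1 (Simulator access).** *For all $M$ and $n$, `SimAvg` satisfies*
$$\mathrm{Gap}\le36\sqrt{(m+H)\Big(\frac bM+\frac{|\mathcal S||\mathcal A|\,\ell}{n}\Big)}.$$

**Remark 1.** A gap of $\varepsilon$ requires $O((m+H)b/\varepsilon^2)$ queries per agent and $O((m+H)|\mathcal S||\mathcal A|\ell/\varepsilon^2)$ agents. Each agent pays for its embedding, while the population pays for the state space and the decoder. No two agents need have the same embedding.

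### 5.3 Theoretical Analysis of TrajAvg

Without a simulator, an agent cannot revisit a rare state at will. Its probability of reaching that state is also unknown. `TrajAvg` therefore measures errors in edge probabilities, whose squares can be estimated from two episodes. Such second moments can be dominated by a few unusual agents. The denominators $\nu_f$ limit this effect, and their total mass is where $C$ enters.

**Theorem 2 (Trajectory access).** *There is a universal constant $c_0$ with the following property. Let $\varepsilon\in(0,1)$ and $\alpha=\varepsilon/(42mHC)$. If*
$$M\ge c_0\,\frac{Cm^2H^3b}{\varepsilon^2}\qquad\text{and}\qquad n\ge c_0\,C^2\Big(\frac{mHN}{\varepsilon}\Big)^4\ell,$$
*then `TrajAvg` satisfies $\mathrm{Gap}\le\varepsilon$.*

**Corollary 1 (Personalization and generalization).** *Suppose that some $m$-shot learner is $\varepsilon$-optimal in expectation in every environment of $f^\star(Z)$. Then, with the sample sizes of Remark 1 or Theorem 2 and $\ell\le\max\{1,2\log|\mathcal F|\}$, the agents' average expected suboptimality is at most $2\varepsilon$.*

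*If the embeddings are i.i.d. from any distribution, the same bound holds for a new agent from that distribution who starts from the server's state before a uniformly chosen agent.*

*Proof.* For each $f$ whose family admits such a learner, put one in $\mathcal L$, and apply Theorem 1 or 2. For the second claim, the server's state before agent $i$ is independent of $z_i$. A new agent started from that state therefore has the same law as agent $i$. ∎

**Remark 2 (Networks).** Suppose the decoder has $p$ bounded weights and a bounded $d$-dimensional embedding, and is Lipschitz in both. Round them to a grid that moves every transition distribution by at most $\varepsilon/(nMHN)$ in total variation. By coupling, this changes the law of the run and the benchmark values by $O(\varepsilon)$, and the heterogeneity by at most $1$. Corollary 1 thus holds with error $O(\varepsilon)$, $b=\tilde O(d)$ and $\ell=\tilde O(p)$. Here $\tilde O$ hides logarithms of the Lipschitz constant and the problem parameters.

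## 6 Limits of Personalized FedRL

The lower bounds apply to all protocols, including those that pool the data and interleave the agents.

Call a class $\mathcal F$ *$m$-shot solvable* if every $f\in\mathcal F$ has an $m$-episode learner with value at least $0.99$ in every environment of $f(Z)$. Say that a protocol *fails* if $\frac1n\sum_i\mathbb E\,V_{P_i}(\hat\pi_i)\le0.01$ for some $f^\star,z_1,\dots,z_n$.

**Theorem 3 (The factor $Cm^2$).** *For every $\delta\in(0,1)$ and integer $c\ge1$ there is a constant $K$ with the following property. For all positive integers $\mu,\chi$ with $J=\mu\chi\ge K$, there is an $m$-shot solvable class with $H=4$ and*
$$m\le K\mu\log J,\qquad C\le K\chi,\qquad b\le K\log J,\qquad N,\ \log|\mathcal F|\le J^{13},$$
*on which every protocol with $n\le J^c$ agents and at most $(\chi\mu^2)^{1-\delta}$ episodes per agent fails.*

**Remark 3.** On this class, Theorem 2 succeeds with $O(\chi\mu^2\log^3J)$ episodes per agent and a fixed polynomial number of agents. The exponents of $C$ and $m$ are therefore jointly optimal. With a simulator, $O(\mu\log^2J)$ queries suffice by Theorem 1. For $\mu=1$ this is an exponential separation between the two kinds of access.

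**Theorem 4 (The factor $mb$).** *For every integer $c\ge1$ there is a constant $K$ with the following property. For all positive integers $\mu,D$ with $J=\mu D\ge K$ and $D\ge K\log J$, there is an $m$-shot solvable class with $H=3$ and*
$$m\le K\mu\log J,\qquad C\le6,\qquad b\le KD\log J,\qquad N,\ \log|\mathcal F|\le J^3,$$
*on which every protocol with $n\le J^c$ agents and at most $\mu D/8$ samples per agent fails, under either kind of access.*

Thus $\Omega(mb/\log^2J)$ samples per agent are necessary, with a constant depending on $c$.

## 7 Conclusion

When a shared decoder makes few-shot personalization possible, a federation of data-poor agents can achieve it without knowing the decoder. The cost per agent grows from $m$ to about $mb$ with a simulator, and to at most about $Cm^2b$ with episodes. The factors $mb$ and $Cm^2$ are each necessary.

We have not shown that the full product $Cm^2b$ is necessary on a single class. We have also not optimized the dependence on $H$ and $\varepsilon$, or the number of agents. Efficient implementations and formal privacy guarantees remain open.

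# Supplementary Materials

We use two standard facts about exponential updates started from the uniform vector on at most $e^\ell$ experts (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Let $v^i$ be the vector before the payoff vector $g^i$ is applied. Both facts hold for every payoff sequence and every expert $k$.

- **(E1)** For payoffs in $[0,1]$ and step $1$: $\ \sum_{i\le n}g^i(k)\le2\sum_{i\le n}\langle v^i,g^i\rangle+\ell$.
- **(E2)** For payoffs in $[-B,B]$ and step $\sqrt{2\ell/n}/B$: $\ \sum_{i\le n}g^i(k)\le\sum_{i\le n}\langle v^i,g^i\rangle+B\sqrt{2n\ell}$.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Add the agent index $i$ to the notation. Almost surely $f^\star$ and $z_i$ keep positive weight, so $P_i(\cdot|x)\ll Q_{ij}(\cdot|x)$ for all $x$.

For fixed $j$, the normalizing constants of $u_j$ telescope over the agents. For fixed $i$, the denominators of $Q_{ij}^{f^\star}$ telescope over the stages. Hence
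$$\prod_iQ_{ij}(y_{ij}|x_{ij})\ge\frac1{|\mathcal F|}\prod_iQ^{f^\star}_{ij}(y_{ij}|x_{ij}),\qquad \prod_jQ^{f^\star}_{ij}(y_{ij}|x_{ij})\ge\frac1{|Z|}\prod_jP_i(y_{ij}|x_{ij}).$$
Together these give
$$\sum_{i,j}\log\frac{P_i(y_{ij}|x_{ij})}{Q_{ij}(y_{ij}|x_{ij})}\le M\ell+nb .$$
Given $x_{ij}$ and the history before the stage, $y_{ij}$ has law $P_i(\cdot|x_{ij})$ in both algorithms. Take expectations and divide by $nM$. ∎

*Proof of Lemma 2.* Run the procedure in $Q$, and let $r_t=P(y_t|x_t)/Q(y_t|x_t)$ at its $t$-th draw. The total variation distance between the two transcript laws is $\tau=\mathbb E(1-\prod_tr_t)_+$, and it suffices to bound $\tau$. The first bound follows from $(1-\prod r_t)_+\le\sum(1-r_t)_+$.

For the second, put $a_t=\sqrt{r_t}-1$ and $\zeta=T\langle w,\mathrm{Hel}\rangle$. Given the past and $x_t$, the variable $a_t$ has mean $-\mathrm{Hel}(x_t)$ and second moment at most $2\,\mathrm{Hel}(x_t)$. Hence $\mathbb E\sum a_t^2\le2\zeta$. Orthogonality of martingale increments gives $\mathbb E|\sum a_t|\le\zeta+\sqrt{2\zeta}$. Moreover,
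$$1-\prod_t(1+a_t)\le\Big|\sum_ta_t\Big|+4\sum_ta_t^2 .$$
This is clear if some $a_t<-1/2$. Otherwise it follows from $\log(1+a)\ge a-a^2$ and $e^s\ge1+s$.

Since $(1-s^2)_+\le2(1-s)_+$ for $s\ge0$, we obtain $\tau\le2\sqrt{2\zeta}+18\zeta$. This is at most $6\sqrt\zeta$ when $\zeta\le1/36$. For larger $\zeta$, use $\tau\le1$. ∎

## B Proof of Theorem 1

The score $W_{j,f}$ barely overstates the error of $Q_j$ for any decoder, and it detects that error for the true decoder.

**Lemma 3.** *Condition on the history before the last $M$ queries and on $x'=x$. Then*
$$\mathbb EW_{j,f}\le\mathrm{KL}(x)+\frac1M\ \text{ for all }f,\qquad \mathbb EW_{j,f^\star}\ge\mathrm{Hel}(x)-\frac{b+2}M .$$

*Proof.* Let $\mathbf P$ and $\mathbf Q$ be the likelihoods of $y'_1,\dots,y'_M$ under $P_i$ and $Q_j$. We have $e^{MW}\le1+\Lambda$, and the numerator of $\Lambda$ is a probability mass function. By Jensen's inequality,
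$$M\,\mathbb EW-M\,\mathrm{KL}(x)=\mathbb E\log\frac{e^{MW}\mathbf Q}{\mathbf P}\le\log\mathbb E\frac{(1+\Lambda)\mathbf Q}{\mathbf P}\le\log2 .$$
For $f^\star$ we have $\Lambda\ge e^{-b}\mathbf P/\mathbf Q$ and $e^{-MW/2}\le e^{-M/2}+\Lambda^{-1/2}$. Jensen's inequality and $\mathrm{Hel}\le1$ give
$$e^{-M\mathbb EW/2}\le e^{-M/2}+e^{b/2}(1-\mathrm{Hel}(x))^M\le2e^{b/2-M\,\mathrm{Hel}(x)/2}.$$
Take logarithms. ∎

*Proof of Theorem 1.* Fix $\mathsf L$, and let $g$ be the payoff vector of $v_j$. The pair $x'$ is uniform. Also, $\sum_{\mathsf L',f}v_j(\mathsf L',f)w_j^{\mathsf L'}$ is at most twice the law of $x_j$. Lemmas 3 and 1 therefore give
$$|\mathcal X|\,\overline{\mathbb E}\langle v_j,g\rangle\le2\xi+\frac1M,\qquad |\mathcal X|\,\overline{\mathbb E}\,g(\mathsf L,f^\star)\ge\overline{\mathbb E}\langle w_j^{\mathsf L},\mathrm{Hel}\rangle-\frac{b+2}M .$$
Put $\zeta=b/M+|\mathcal X|\ell/n$. Applying (E1) to each stage and averaging,
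$$\overline{\mathbb E}\langle w_j^{\mathsf L},\mathrm{Hel}\rangle\le4\xi+\frac{b+4}M+\frac{|\mathcal X|\ell}n\le9\zeta .$$
The vector $w_j^\circ$ is also at most twice the law of $x_j$, so $\overline{\mathbb E}\langle w_j^\circ,\mathrm{Hel}\rangle\le\xi\le9\zeta$.

Apply Lemma 2 to the two terms of (1), with $T=m+H$ and $T=H$. By concavity of the square root, $\mathrm{Gap}\le12\sqrt{9(m+H)\zeta}$. ∎

## C Proof of Theorem 2

Fix an agent and a stage, and condition on the earlier history. Let $p=d_{P_i}^\rho$. The two episodes are independent, so $\hat\phi_f(e)$ has mean
$$\phi_f(e)=\frac{(p(e)-q(e))^2}{\alpha\nu_f(e)}+\alpha\nu_f(e)\ \ge\ 2|p(e)-q(e)| .$$
Write $\phi=\sum_f\lambda_j(f)\phi_f$.

**Step 1: $\phi$ bounds the local error.** In this step, sums run over the edges $e=(x,s')$ leaving a fixed pair $x$. Using $p(e)=p(x)P_i(s'|x)$,
$$2q(x)\mathrm{TV}(x)=\sum_e\big|q(x)P_i(s'|x)-q(e)\big|\le|q(x)-p(x)|+\sum_e|p(e)-q(e)| .$$
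Since $|q(x)-p(x)|\le\sum_e|p(e)-q(e)|$, it follows that
$$2q(x)\mathrm{TV}(x)\le\sum_{e=(x,s')}\phi(e).\tag{2}$$
This holds even if the real environment never reaches $x$.

**Step 2: the true decoder has a small loss.** Each state is visited at most once per episode, so $\rho$ can be executed by drawing all its actions in advance. It is thus a mixture of deterministic Markov policies, with weights that do not depend on the kernel. Consequently,
$$\sum_e\nu_{f^\star}(e)\le HC+H+1\le3HC .$$
We also have $\nu_{f^\star}\ge p+q$. On the edges of one layer, $p$ and $q$ are probability distributions, and
$$\sum\frac{(p-q)^2}{p+q}\le2\sum(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(p\|q).$$
By data processing, this divergence is at most the divergence between the laws of a whole episode of $\rho$ in $P_i$ and in $Q$. By the chain rule, the latter equals $\sum_xp(x)\mathrm{KL}(x)=H\,\mathbb E\,\mathrm{KL}(x_j)$. Summing over layers and using Lemma 1,
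$$\overline{\mathbb E}\sum_e\phi_{f^\star}(e)\le\frac{2H^2\xi}\alpha+3\alpha HC.\tag{3}$$

**Step 3: the weights transfer this bound to every learner.** No policy visits $x$ in $Q$ with higher probability than $\pi_x$. The definition of $q$ therefore gives
$$\beta^{\mathsf L}\le3N,\qquad \sum_{\mathsf L}v_j(\mathsf L)\beta^{\mathsf L}\le3,\qquad Hw_j^\circ\le3q .$$
Since $1/N\le\nu_f\le3$,
$$\sum_e|\hat\phi_f(e)|\le\frac N\alpha\sum_e\big(\mathbf 1_{e\in\omega}+q(e)\big)+3\alpha N\le\frac{5HN}\alpha .$$
So all payoffs lie in $[-B,B]$. Put $\Delta=B\sqrt{2\ell/n}$ and $\Phi=\overline{\mathbb E}\sum_e\phi(e)$. Applying (E2) to each $\lambda_j$ and using (3),
$$\Phi\le\frac{2H^2\xi}\alpha+3\alpha HC+\Delta .$$
Applying (2), and then (E2) to each $v_j$, we get for every $\mathsf L$
$$2H\,\overline{\mathbb E}\langle w_j^{\mathsf L},\mathrm{TV}\rangle\le\overline{\mathbb E}\sum_{e=(x,s')}\beta^{\mathsf L}(x)\phi(e)\le3\Phi+\Delta .$$
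Inequality (2) also gives $2H\,\overline{\mathbb E}\langle w_j^\circ,\mathrm{TV}\rangle\le3\Phi$.

**Step 4: conclusion.** Apply Lemma 2 to the two terms of (1), with $T=(m+1)H$ and $T=H$. Since $m+2\le3m$,
$$\mathrm{Gap}\le\frac{3m}2(3\Phi+\Delta)\le\frac{9mH^2\xi}\alpha+14\alpha mHC+6m\Delta .$$
With $\alpha=\varepsilon/(42mHC)$, the three terms are
$$\frac{378\,Cm^2H^3}{\varepsilon}\Big(\frac bM+\frac\ell n\Big),\qquad\frac\varepsilon3,\qquad\frac{3780\,Cm^2H^2N^2}{\varepsilon}\sqrt{\frac{2\ell}n}.$$
Each is at most $\varepsilon/3$ when $c_0$ is large enough. ∎

## D Proof of Theorem 3

The construction hides one informative action at each of many states. The other actions are decoys. They reveal little about the embedding, yet a bounded number of visits cannot distinguish them from the informative one.

Put $r=\lceil(c+1)/\delta\rceil$ and $t=3r+1$. Implicit constants depend only on $c$ and $\delta$, and $J$ is large in terms of these.

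### D.1 Two indistinguishable rows

A list of positive weights with sum at most $1$ defines a *row* over $G$ symbols. Each weight belongs to an *atom*, and each atom is placed on a symbol. A draw selects each atom with probability equal to its weight and returns that atom's symbol. With the remaining probability it returns a fresh uniform symbol.

**Lemma 4.** *There is an integer $k_0$, depending only on $t$, with the following property. For large $J$ and $k=k_0J^2$, there are $\sigma_1,\dots,\sigma_t\in(0,t+1)$ such that the lists*
$$\text{informative: }\ \underbrace{\tfrac1{2k},\dots,\tfrac1{2k}}_{k\text{ light atoms}},\tfrac1J,\dots,\tfrac tJ,\qquad\qquad\text{decoy: }\ \tfrac{\sigma_1}J,\dots,\tfrac{\sigma_t}J$$
*give the same joint law to the first $t$ draws, when the atoms are placed independently and uniformly.*

*Proof.* The Jacobian of $\sigma\mapsto(\sum_l\sigma_l^j)_{j=1}^t$ at $(1,\dots,t)$ is a scaled Vandermonde matrix, so it is invertible. For $j\ge2$ we have $k(J/2k)^j\le1/(4k_0)$. For large $k_0$, the inverse function theorem therefore gives $\sigma\in(0,t+1)^t$ with
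$$\sum_l\sigma_l^j=\sum_{l=1}^tl^j+k\Big(\frac J{2k}\Big)^j,\qquad j=2,\dots,t .$$
The two lists then have the same power sums of orders $2,\dots,t$. Both have sum at most $1$ for large $J$.

Partition the $t$ draws according to the selected atom, with fresh draws as singletons. Consider the probability that this partition is at least as coarse as a given partition. It is a product over the given blocks of size $j\ge2$, each contributing the power sum of order $j$. By Möbius inversion, these probabilities determine the law of the partition. Given the partition, its blocks carry independent uniform symbols. ∎

### D.2 The environments

Let $A=J^5$, $G=100k$ and $|Z|=J^{2c+3t+8}$. Each $z$ has a *secret* $\theta_z\in[A]$ and a *table* $Y_z(s,a,l)\in[G]$, for $s,a\in[A]$ and $l\le k+t$. The indices $l\le k$ place the light atoms. The last $t$ indices place the other atoms of either list. We require three properties.

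1. Fix any $t-1$ table positions, values for them, and a value for the secret. The fraction of embeddings with these values is at least $(1-J^{-c-1})/(AG^{t-1})$.
2. For all $z,s,a$, no symbol holds more than $J$ light atoms.
3. For all $z\ne z'$ and all $s,a$, at most $k/10$ light atoms of $z$ lie on symbols that hold a light atom of $z'$.

Choose all secrets and entries independently and uniformly. There are $J^{O(1)}$ individual conditions. By Chernoff bounds, a condition of the first kind fails with probability $e^{-\Omega(J^4)}$, and one of the third kind with probability $e^{-\Omega(k)}$. One of the second kind fails with probability at most $\binom kJG^{-J}\le100^{-J}$. So a valid choice exists, and we fix it.

The action set is $[A]$. There is one decoder for each map $a^\star:[A]\to[A]$. Under this decoder and the embedding $z$, an episode runs as follows.

- From $s_1$, every action leads to a uniform state $s\in[A]$.
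- From $(s,a)$, the next state is $\bot$ with probability $1-1/\mu$. Otherwise it is a draw from the row with placements $Y_z(s,a,\cdot)$. The row is informative if $a=a^\star(s)$ and a decoy otherwise.
- From any state in $[G]\cup\{\bot\}$, the action $\theta_z$ leads to *win* and all other actions lead to *lose*.
- The last step gives reward $1$ at *win* and ends the episode. All other rewards are zero.

We have $N=O(J^{12})$, $\log|\mathcal F|=A\log A$ and $b=O(\log J)$.

**Heterogeneity.** By property 2, each symbol has transition probability $O(1/(\mu J))$ from each pair $(s,a)$, for every $z$. In the definition of $C$, the second and third layers therefore have sums $O(1+G/(\mu J))=O(\chi)$. The first and fourth have sums at most $2$.

**Solvability.** A learner that knows $a^\star$ always plays $a^\star(s)$. For each $z'$, it counts the episodes whose symbol holds a light atom of $z'$ in the visited row. For the true embedding, an episode counts with probability at least $1/(2\mu)$. For any other embedding, property 3 bounds the probability by
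$$\frac1\mu\Big(\frac1{20}+\frac{t(t+1)}J+\frac1{100}\Big)\le\frac1{10\mu}.$$
By Chernoff and union bounds, after $m=O(\mu\log|Z|)$ episodes the true embedding has the largest count with probability at least $0.99$. The learner outputs the policy that plays the secret of the embedding with the largest count.

### D.3 Failure of every protocol

Draw $a^\star$ and $z_1,\dots,z_n$ independently and uniformly. After the protocol ends, let each agent play one more episode with its output policy. Each agent then plays at most $M'=2(\mu J)^{1-\delta}\le2J^2$ episodes. We compare three experiments.

- Experiment 0 is the real one.
- In experiment 1, each agent has an independent, fully uniform table and secret.
- Experiment 2 is like experiment 1, except that every row is a decoy. The map $a^\star$ is drawn but has no effect.

Call an episode of an agent a *repeat* if the agent has seen its state $s$ before. Call it a *hit* if it is not a repeat and $a=a^\star(s)$. Call it a *leak* if $a\ne a^\star(s)$ and an atom is selected.

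**Experiment 2.** A given agent has more than $r$ repeats with probability at most $(M'^2/A)^r=O(J^{-r})$. The observations are independent of $a^\star$, and an agent's hits occur at distinct states. So it has more than $r$ hits with probability at most $(M'/A)^r$. With probability $1-O(1/J)$, no agent has more than $r$ repeats or more than $r$ hits.

An agent's secret affects this experiment only through whether that agent's guesses are right. Hence the agent ever wins with probability at most $M'/A=O(1/J)$.

**Experiments 1 and 2.** Given $a^\star$, draw in advance the first $t$ outcomes of every pair $(s,a)$ for every agent. These sequences are independent, and by Lemma 4 they have the same law in both experiments. Couple them identically, together with the secrets, the states $s$ and the protocol's randomness.

If no agent has more than $r$ repeats in experiment 2, then no agent visits a pair $(s,a)$ more than $r+1\le t$ times. The observations in the two experiments then coincide. Their laws are thus within total variation distance $O(1/J)$, and the bounds on repeats and hits hold in experiment 1 with probability $1-O(1/J)$.

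**Experiments 0 and 1.** In experiment 1, each episode is a leak with conditional probability at most $t(t+1)/(\mu J)$. So some agent has more than $r$ leaks with probability at most
$$n\Big(\frac{M't(t+1)}{\mu J}\Big)^r=O(J^{c-\delta r})=O(1/J).$$
Only a repeat, a hit or a leak can select an atom. Hence, with probability $1-O(1/J)$, every agent reads at most $3r=t-1$ table entries.

Consider a full transcript with this property, including $a^\star$, the secrets and the indices of the selected atoms. Its probability is a product of two parts. The first is common to experiments 0 and 1. The second is the probability that each agent has the stated secret and table entries. By property 1, the transcript's probability in experiment 0 is at least $(1-J^{-c-1})^n\ge1-1/J$ times its probability in experiment 1. These two experiments are therefore also within distance $O(1/J)$.

In the real experiment, each agent thus wins its last episode with probability $O(1/J)\le0.01$. Some fixed $a^\star,z_1,\dots,z_n$ has average value at most $0.01$. ∎

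## E Proof of Theorem 4

Let $r=c+1$, and let $A=2^g$ be a power of two in $[J^2,2J^2]$. Identify the elements of the field $\mathbb F_A$ with $g$-bit strings. Let $Z$ be the set of polynomials over $\mathbb F_A$ of degree less than $D$. There is one decoder for each $r$-element set $I\subset\mathbb F_A$. The action set is $\mathbb F_A\times[g]$.

- At $s_1$, action $(a,l)$ leads to $\bot$ with probability $1-1/\mu$. Otherwise it leads to the state given by the $l$-th bit of $z(a)$.
- At each state in $\{0,1,\bot\}$, action $(a,l)$ leads to *win* if $a$ equals the secret $\sum_{a'\in I}z(a')$, and to *lose* otherwise.
- The last step gives reward $1$ at *win* and ends the episode. All other rewards are zero.

We have $b=D\log A$, $N=O(Ag)$ and $\log|\mathcal F|\le r\log A$. A deterministic policy can use at most six edges in any layer, so $C\le6$.

A learner that knows $I$ collects the $rg$ relevant bits in an expected $rg\mu$ samples. By Markov's inequality, $m=100rg\mu$ samples give value at least $0.99$, under either kind of access.

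For the lower bound, draw $I$ and the embeddings independently and uniformly, and append one evaluation episode per agent. We may show the agent all of $z(a)$ whenever one of its bits is revealed. Compare this with a null experiment in which each agent's values $z(a)$ and its secret are all independent and uniform, and $I$ has no effect.

Any $D$ values of a uniform polynomial in $Z$ are independent and uniform, and $D/2+r\le D$. Call a transcript, including $I$ and the secrets, *good* if each agent sees values on a set of at most $D/2$ points that does not contain $I$. Such values and the agent's secret are jointly uniform. So every good transcript has the same probability in both experiments.

In the null experiment, an agent makes at most $\mu D/8+1$ draws at $s_1$. By a Chernoff bound, it sees more than $D/2$ values with probability $e^{-\Omega(D)}$. Since $I$ is independent of the observations, it lies in an observed set of size at most $D/2$ with probability at most $(D/A)^r\le J^{-r}$. The two experiments are therefore within total variation distance
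$$n\big(e^{-\Omega(D)}+J^{-r}\big)=O(1/J),$$
where we used $D\ge K\log J$.

In the null experiment, an agent ever guesses its secret with probability at most $(J/8+1)/A\le1/J$. The average value in the real experiment is thus $O(1/J)\le0.01$, and some fixed $I,z_1,\dots,z_n$ has average value at most $0.01$. ∎
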